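\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmpl}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Morgan's problem with stability: partial realizations, fixed poles and NP-hardness with three outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Row by row decoupling of nonsquare continuous-time systems by state feedback is studied under the requirement of internal stability. For controllable right invertible systems with one more input than outputs, all static decoupling feedbacks and their fixed poles are described through a partial realization problem. A converse construction shows that decoupling with stability is NP-hard for every fixed number $m\ge3$ of outputs and $\ell>m$ of inputs, with rational data written in binary. This holds for systems which have no finite zeros and are known to be decouplable. For each $\delta>0$, it is even NP-hard to distinguish systems of order $n$ for which static feedback suffices from those which need more than $n^{1-\delta}$ controller states. An example with thirteen states shows that stable decouplability is not determined by the finite zeros and the usual lists of structural integers.
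\end{abstract}

\section{Introduction}

Morgan's problem asks for a static state feedback, with a possibly singular input transformation, which makes the transfer matrix of a system diagonal and nonsingular. A solution is of practical use only if it is internally stable. For square systems this requirement is well understood. One set of fixed poles is present in every solution and the other poles can be placed \cite{WF69,ROB05}, so that solvability with stability has a structural characterisation \cite{MM94}. A structural criterion is also known for two outputs and any number of inputs \cite{RTL02}. The case of one output is elementary. There remain the systems with $m\ge3$ outputs and $\ell>m$ inputs.

For general nonsquare systems, Ku\v{c}era \cite{K17} gave decouplability conditions in terms of lists of integers. Stability is considered in \cite{RZE96,K21,X22}. Vafiadis \cite{V24} views a singular feedback as the addition of $\ell-m$ rows to the input--state pencil, and searches the resulting square systems for a decouplable one. He observes that different square systems may have different fixed poles. This leads to the two questions of the present paper: how do the fixed poles depend on the added rows, and how hard is it to choose the rows so that these poles are stable?

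The answers come from Kalman's partial realization problem \cite{Kal79,BL82,GL83}. For $\ell=m+1$, the added row defines a row of rational functions. The square system is decouplable exactly when these functions match certain expansions at infinity sufficiently well for their order. If the original system has no finite zeros, the fixed poles are the uncontrollable modes and the poles shared by two of the functions (Theorem~\ref{thm:one}). In the other direction, for all $\ell>m\ge3$, the search for a scalar partial realization of bounded order with at most $\ell-m$ unstable poles is embedded in Morgan's problem with stability (Theorem~\ref{thm:embed}).

The main result is Theorem~\ref{thm:main}. For every fixed $\ell>m\ge3$, decoupling with stability is NP-hard, even for decouplable systems without finite zeros. Moreover, for each $\delta>0$, it is NP-hard to tell whether no controller states or more than $n^{1-\delta}$ of them are needed. The exponent is essentially optimal, since $mn$ states always suffice \cite{MW70}. Thus, unless $\mathrm P=\mathrm{NP}$, the criteria of \cite{MM94,RTL02} have no extension testable in polynomial time to any of the remaining pairs $(m,\ell)$.

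Static output feedback stabilization was recently proved NP-hard \cite{Lof26,ACNT26,BS26}, and complete for the existential theory of the reals \cite{Liu26}. Those reductions need a growing number of inputs or outputs: when both numbers are fixed, that problem is solvable in polynomial time \cite[Theorem 2]{Liu26}. From \cite{BS26,Liu26} we share the method of encoding binary choices at separated frequencies and counting roots by Rouch\'e's theorem. The use of unobservable integrators to delay an input is classical in decoupling \cite{DLM88}, and links between partial realizations and controlled invariant subspaces appear in \cite{Ant83}.

Section~\ref{sec:back} contains the definitions and background. Section~\ref{sec:one} treats one surplus input, and Section~\ref{sec:embed} gives the converse construction. The main result is proved in Section~\ref{sec:hard}. Section~\ref{sec:fixed} works out an example concerning fixed poles and structural invariants.

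\section{Problem statement and background results}\label{sec:back}

Let
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,\ u\in\R^\ell,\ y\in\R^m,
\end{equation}
be controllable, with $B$ of full column rank and $T(s)=C(sI-A)^{-1}B$ of rank $m$. The feedback $u=Fx+Gv$, $v\in\R^m$, is a \emph{decoupling pair} if
\[
H(s)=C(sI-A-BF)^{-1}BG
\]
is diagonal and nonsingular. The \emph{poles} of the pair are the eigenvalues of $A+BF$. A complex number is \emph{stable} if its real part is negative, and \emph{unstable} otherwise. The system is \emph{stably decouplable} if it has a decoupling pair whose poles are all stable. A \emph{dynamic feedback of order $\kappa$} is a static feedback for the system obtained by adjoining $\kappa$ integrators, each with its own input.

The degree of a rational function is that of its numerator minus that of its denominator, and $\deg0=-\infty$. The degree of a vector is the largest degree of its entries. A rational matrix is \emph{column reduced} if its leading column coefficient vectors are independent. Equivalently, some maximal minor has degree equal to the sum of the column degrees. The letter $s$ also denotes differentiation of smooth trajectories, and $e_i$ is the $i$th unit vector.

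By the structure theorem \cite{WF69}, there are right coprime polynomial matrices $S,D$ with $(sI-A)S=BD$ and $\deg\det D=n$. The trajectories of (\ref{sys}) are parametrised bijectively by $x=S\xi$, $u=D\xi$. For a polynomial row $w$, the row $wD^{-1}$ is proper if and only if $w=\omega_0D-\phi S$ with constant rows $\omega_0,\phi$.

The \emph{fixed poles} of a decouplable square system are the points which are poles of all its decoupling pairs. The following facts are known \cite{FW67,WF69,ROB05}.

\begin{thm}\label{thm:square}
Consider a square system with nonsingular transfer matrix $H$.
\begin{enumerate}
\item[(i)] It is decouplable if and only if $H$ is a diagonal matrix times a biproper matrix, that is, if and only if $H^{-1}$ is column reduced.
\item[(ii)] Suppose that it is decouplable. Let $\tilde N$ be the numerator matrix $CS$ of its controllable part, and let $\xi_i$ be the greatest common divisor of row $i$ of $\tilde N$. The fixed poles are the uncontrollable modes and the roots of $\det\tilde N/\prod_i\xi_i$. All other poles can be placed at any prescribed real number.
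\end{enumerate}
\end{thm}

A \emph{partial realization} of a real sequence $h=(h_1,\dots,h_L)$ is a real rational function with expansion $h_1s^{-1}+\dots+h_Ls^{-L}+O(s^{-L-1})$ at infinity. Its \emph{order} is its McMillan degree. Numbers of roots and poles are counted with multiplicity. In complexity statements, the entries of $A,B,C$ are rational numbers written in binary.

\section{Singular state feedback and partial realizations}\label{sec:one}

In this section $\ell=m+1$. After multiplying $S$ and $D$ on the right by a unimodular matrix, we may assume
\[
CS=[N_0,\ 0],\qquad \xi=\begin{bmatrix}\zeta\\ z\end{bmatrix},\qquad y=N_0\zeta,
\]
where $N_0$ is square and nonsingular and $z$ is scalar. The roots of $\det N_0$ are the finite invariant zeros. Let $D_\ell$ be the last column of $D$, which spans $\ker T$, and put $\rho=\deg D_\ell$.

The rational solutions of $Tu=e_i$ are the vectors
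\[
u_i(g)=D\begin{bmatrix}N_0^{-1}e_i\\ g\end{bmatrix},\qquad g\in\R(s).
\]
Their least degree $n_i$ is the $i$th essential order \cite{C86}. Choose $g_i$ attaining this minimum. Since $u_i(g)=u_i(g_i)+(g-g_i)D_\ell$, minimality gives
\begin{equation}\label{degu}
\deg u_i(g)=\max\{n_i,\ \rho+\deg(g-g_i)\}.
\end{equation}
In particular, $g_i$ is determined up to $O(s^{n_i-\rho})$. Define
\[
\nu=n-\deg\det N_0-\sum_{i=1}^m n_i .
\]

A feedback $(F,G)$ with $G$ of rank $m$ imposes one constraint $\omega_0u=\phi x$, where $\omega_0\neq0$, $\omega_0G=0$ and $\phi=\omega_0F$. This is the added row of \cite{V24}. Two feedbacks with the same constraint differ by a regular feedback on the resulting square system. Write
\[
w=\omega_0D-\phi S=[-b,\ a],\qquad \omega=wD^{-1},
\]
with $a$ scalar, so that the constraint reads $az=b\zeta$. If $a=0$, the square system is not invertible.

Accordingly, a polynomial pair $(a,b)$ will be called \emph{admissible} if $a\neq0$ and $\deg\omega=0$. By the structure theorem, every admissible pair comes from a feedback. Denote the resulting square system by $\Sigma(a,b)$, and put
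\[
\gamma=bN_0^{-1}/a,\qquad \mu_i=\max\{0,\ \deg(\gamma_i-g_i)+\rho-n_i\}.
\]
The row $\gamma$ is the transfer function from $y$ to $z$ imposed by the constraint. The integer $\mu_i$ is the number of terms by which $\gamma_i$ falls short of matching the determined part of $g_i$. Finally, let $c_0$ be the greatest common divisor of $a$ and the entries of $b$. For $i\ge1$, let $c_i$ be the least common denominator of $N_0^{-1}e_i$ and $\gamma_i$.

\begin{thm}\label{thm:one}
Let $\ell=m+1$ and let $(a,b)$ be admissible.
\begin{enumerate}
\item[(i)] $\Sigma(a,b)$ is decouplable if and only if
\begin{equation}\label{budget}
\deg a+\mu_1+\dots+\mu_m=\nu .
\end{equation}
\item[(ii)] In that case its fixed poles are the roots of $c_0$ and the roots of the polynomial
\[
\frac{c_0c_1\cdots c_m}{a\det N_0}.
\]
If (\ref{sys}) has no finite zeros, the latter roots are the points which are poles of at least two entries of $\gamma$.
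\end{enumerate}
Hence (\ref{sys}) is stably decouplable if and only if some admissible pair satisfies (\ref{budget}) and makes all the points in (ii) stable.
\end{thm}

\begin{proof}
(i) Consider first any polynomial pair with $a\ne0$. Put $W=[u_1(\gamma_1),\dots,u_m(\gamma_m)]$. Then
\[
\begin{bmatrix}T\\ \omega\end{bmatrix}[W,\ D_\ell/a]=I,
\qquad
\det\begin{bmatrix}T\\ \omega\end{bmatrix}=\frac{a\det N_0}{\det D}.
\]
By Cramer's rule, the entries of $\omega$ are, up to sign, the maximal minors of $W$ multiplied by this determinant. By (\ref{degu}), the column degrees of $W$ are $n_i+\mu_i$. Therefore
\begin{equation}\label{cramer}
\deg\omega\le\deg a+\textstyle\sum_i\mu_i-\nu,
\end{equation}
with equality if and only if $W$ is column reduced.

Now let the pair be admissible, and let $U$ be the transfer matrix from $v$ to $u$ in $\Sigma(a,b)$. It is proper, $U(\infty)=G$ has rank $m$, and $\omega U=0$. Since $\omega D_\ell=a\neq0$, the matrix $H=TU$ is nonsingular, and $W=UH^{-1}$. Thus $W$ is column reduced if and only if $H^{-1}$ is. As $\deg\omega=0$, Theorem~\ref{thm:square}(i) gives (\ref{budget}).

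(ii) For $\lambda\in\mathbb C$, the solutions of $(\lambda I-A-BF)x=BGv$ correspond bijectively to those of $w(\lambda)\xi=0$. Their space has dimension greater than $m$ exactly when $w(\lambda)=0$. Hence the uncontrollable modes are the roots of $c_0$.

The columns of $\tilde N$ generate the module of outputs of polynomial solutions,
\[
\mathcal M=\{N_0\zeta:\ \zeta\in\R[s]^m,\ b\zeta/a\in\R[s]\}.
\]
The quotient of $\R[s]^m$ by the module of these vectors $\zeta$ is isomorphic to $\R[s]/(a/c_0)$. Thus $\det\tilde N=a\det N_0/c_0$, up to a constant. The intersection of $\mathcal M$ with the $i$th coordinate axis is generated by $c_i$, and its projection on that axis by $\xi_i$. So
\[
\textstyle\bigoplus_i c_i\R[s]\ \subset\ \mathcal M\ \subset\ \bigoplus_i\xi_i\R[s].
\]
After localisation at $\lambda$, each inclusion is an equality exactly when $\mathcal M$ is the direct sum of its intersections with the axes. Consequently $\prod_{i\ge1} c_i/\det\tilde N$ and $\det\tilde N/\prod_i\xi_i$ are polynomials with the same set of roots, and Theorem~\ref{thm:square}(ii) applies.

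If $N_0$ is unimodular, then $c_i$ is the denominator of $\gamma_i$ and $a/c_0=\operatorname{lcm}(c_1,\dots,c_m)$. This proves the last assertion of (ii).
\end{proof}

When the expansions to be matched are short, they put no restriction on the denominator $a$.

\begin{cor}
Let $\ell=m+1$, let all finite zeros be stable, and suppose that $n_i\ge\rho-\nu-1$ for all $i$. If (\ref{sys}) is decouplable, then it is stably decouplable.
\end{cor}

\begin{proof}
Let $V$ be the finite-dimensional space of polynomial pairs with
\[
\deg a\le\nu,\qquad \deg(bN_0^{-1}e_i-ag_i)\le\nu+n_i-\rho\quad(1\le i\le m).
\]
Every $a$ of degree at most $\nu$ occurs in $V$: take $bN_0^{-1}e_i$ to be the polynomial part of $ag_i$. Pairs with $\deg a=\nu$ have all $\mu_i=0$, so $\omega$ is proper for them by (\ref{cramer}). They span $V$, and hence $\omega(\infty)$ is a linear function on $V$.

By (\ref{budget}), the constraint of a decoupling pair lies in $V$, so this function is nonzero. The nonempty open subset of $V$ where $a$ is Hurwitz of degree $\nu$ therefore contains an admissible pair. This pair satisfies (\ref{budget}). Its fixed poles are roots of $c_0\det\tilde N=a\det N_0$, which is Hurwitz.
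\end{proof}

\section{Systems with prescribed partial realization data}\label{sec:embed}

We now show that an arbitrary expansion can occur. Fix $m\ge3$, a sequence $h=(h_1,\dots,h_L)$ and positive integers $\nu,k$ with
\begin{equation}\label{range}
\nu+k-1\le L.
\end{equation}
Put $r=L+3-\nu$, so that $r>k$. Also put $h_{L+1}=0$ and $g=\sum_{j=1}^Lh_js^{-j}$. The system $\Sigma_k=\Sigma_k(h,\nu)$ has outputs $y_1,\dots,y_m$ and $\ell=m+k$ inputs, and is given by
\begin{equation}\label{plant}
\begin{aligned}
\dot y_i&=u_i\quad(1\le i\le m,\ i\ne2), &\qquad (y_2-y_1)^{(r)}&=u_2,\\
\dot z_j&=z_{j+1}+h_jy_3\quad(1\le j\le L+1), & \dot z_{L+2}&=u_{m+1},\\
\dot w_j&=u_{m+1+j}\quad(1\le j\le k-1).
\end{aligned}
\end{equation}
Its states are the $y_i$ with $i\ne2$, the difference $y_2-y_1$ and its first $r-1$ derivatives, the $z_j$ and the $w_j$. Thus
\begin{equation}\label{dim}
n=m+r+L+k .
\end{equation}
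The functions $y,z_1,w$ can be chosen freely, and all states and inputs are linear combinations of them and their derivatives. Hence $\Sigma_k$ is controllable, right invertible and without finite zeros. Its input matrix has full column rank. Adjoining $\kappa$ integrators turns $\Sigma_k$ into $\Sigma_{k+\kappa}$. In terms of transfer functions,
\begin{equation}\label{z1}
z_1=g\,y_3+s^{-L-2}u_{m+1}.
\end{equation}

\begin{lem}\label{lem:nec}
For every decoupling pair of $\Sigma_k$ there are real polynomials $a\ne0$, $b$ and $d$, with $d$ dividing $\det(sI-A-BF)$, such that
\begin{gather*}
\deg a<\deg d\le\nu+k,\qquad \deg(b-ag)\le\deg d-L-2,\\
\deg\gcd(a,d)\ge\deg d-k-1.
\end{gather*}
In particular, if all poles of the pair are stable, then $a$ has at most $k$ unstable roots.
\end{lem}

\begin{proof}
Let $\mathcal R_i$ be the closed loop reachable subspace of the input $v_i$, and let $\delta_i\ge1$ be the McMillan degree of $H_{ii}$. Every $\mathcal R_j$ with $j\ne i$ lies in the closed loop unobservable subspace of $y_i$. The image of $\mathcal R_i$ modulo that subspace has dimension $\delta_i$. Hence adding $\mathcal R_i$ to any sum of the others raises the dimension by at least $\delta_i$. In particular,
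\begin{equation}\label{count}
\dim(\mathcal R_1+\mathcal R_2)\ge\delta_1+\delta_2,\qquad
\dim\mathcal R_i+\sum_{j\ne i}\delta_j\le n .
\end{equation}
The responses of $y_2-y_1=s^{-r}u_2$ to $v_1$ and $v_2$ are $-H_{11}$ and $H_{22}$. The responses of $u_2$ are proper, so $\delta_1,\delta_2\ge r$. By (\ref{dim}) and (\ref{count}),
\[
\dim\mathcal R_3\le n-2r-(m-3)=\nu+k .
\]

In the responses to $v_1$ and $v_2$ we have $y_3=\dots=y_m=0$, and hence $z_j=s^{j-1}z_1$. Suppose that $z_1$ vanishes in both. Then $\mathcal R_1+\mathcal R_2$ lies in a coordinate subspace of dimension $r+k<2r$, contrary to (\ref{count}). Therefore, for some $i\in\{1,2\}$, the responses of $z_1,\dots,z_{L+2}$ to $v_i$ are linearly independent over $\R$, and so $\dim\mathcal R_i\ge L+2$. Using (\ref{count}) again,
\[
\delta_3\le n-(L+2)-r-(m-3)=k+1 .
\]

Let $d$ be the characteristic polynomial of $A+BF$ on $\mathcal R_3$. Write the responses of $y_3$ and $z_1$ to $v_3$ as $a/d$ and $b/d$. The response of $u_{m+1}$ is proper, so (\ref{z1}) gives the bound on $b-ag$. Finally, $\deg\gcd(a,d)=\deg d-\delta_3$.
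\end{proof}

\begin{lem}\label{lem:suf}
Let $b/a$ be a partial realization of $h$, not necessarily in lowest terms, with $a$ monic of degree $\nu+k-1$. Let $a=\alpha\bar a$, where $\alpha$ is real, monic, coprime to $b$ and of degree $e\le k$. For every $\lambda_0\in\R$, the system $\Sigma_k$ has a decoupling pair each of whose poles is $\lambda_0$ or a root of $\bar a$.
\end{lem}

\begin{proof}
By (\ref{range}), $b$ is the polynomial part of $ag$. Write $a=\sum_j a_js^j$ and consider the linear function of the state $\vartheta=\sum_ja_jz_{j+1}$. By (\ref{plant}), $\vartheta=az_1-by_3$ along all trajectories. Its transfer function is
\[
\vartheta=(ag-b)s^{-1}u_3+as^{-L-2}u_{m+1}.
\]
Both coefficients are $O(s^{k-r})$, and the second has leading term $s^{k-r}$.

Use the $k$ inputs $u_1,u_{m+2},\dots,u_{m+k}$ to connect the integrators $y_1,w_1,\dots,w_{k-1}$ in series, by static feedback, so that
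\[
w_j=y_1^{(j)},\qquad \alpha(s)(s-\lambda_0)^{k-e}y_1=\vartheta .
\]
This leaves a square system with inputs $u_2,\dots,u_{m+1}$. The variable $\psi=\bar az_1-(s-\lambda_0)^{k-e}y_1$ satisfies $\alpha\psi=by_3$. Choose polynomials with $bf_1+\alpha f_2=1$ and set $\hat y=f_1\psi+f_2y_3$. Along all trajectories,
\begin{equation}\label{yhat}
\alpha\hat y=y_3,\qquad b\hat y=\psi .
\end{equation}
A priori $\hat y$ is a combination of states, inputs and derivatives of inputs. Its transfer function $\hat y=u_3/(s\alpha)$ is strictly proper, so it depends on the state alone.

The outputs $y_1,y_2,\hat y,y_4,\dots,y_m$ have relative degrees $r,r,e+1,1,\dots,1$. The inputs enter the corresponding derivatives through the forms
\[
u_{m+1}+cu_3,\quad u_2+u_{m+1}+cu_3,\quad u_3,\quad u_4,\ \dots,\ u_m,
\]
where $c$ is a constant. These forms are independent. A regular feedback therefore gives, along all trajectories,
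\[
(s-\lambda_0)^ry_i=v_i\ \ (i=1,2),\qquad (s-\lambda_0)^{e+1}\hat y=v_3,\qquad (s-\lambda_0)y_i=v_i\ \ (i\ge4).
\]
Since $y_3=\alpha\hat y$, the original outputs are decoupled.

Consider a nonzero free motion $x_0\exp(\lambda t)$ with $\lambda\ne\lambda_0$. Along it $y=0$ and $\hat y=0$, so $\bar a(\lambda)z_1=0$ by (\ref{yhat}). All states are now combinations of $y$, $z_1$ and their derivatives. Hence $z_1\neq0$ and $\bar a(\lambda)=0$.
\end{proof}

\begin{thm}\label{thm:embed}
Let $m\ge3$, assume (\ref{range}), and suppose that $h$ has a partial realization of order at most $\nu+k-1$. Then $\Sigma_k(h,\nu)$ is decouplable. It is stably decouplable if and only if $h$ has a partial realization of order at most $\nu+k-1$ with at most $k$ unstable poles.
\end{thm}

\begin{proof}
Take a partial realization of order at most $\nu+k-1$ in lowest terms. Multiply its numerator and denominator by a power of $s+1$ to obtain $b_*/a_*$ with $a_*$ monic of degree $\nu+k-1$. Lemma~\ref{lem:suf} with $\alpha=1$ gives decouplability. If there are at most $k$ unstable poles, take $\lambda_0=-1$ and let $\alpha$ be the unstable factor of $a_*$. This gives stable decouplability.

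Conversely, apply Lemma~\ref{lem:nec} to a stable decoupling pair, and multiply $a,b,d$ by $(s+1)^{\nu+k-\deg d}$. Then
\begin{equation}\label{lin}
\deg a\le\nu+k-1,\qquad\deg(b-ag)\le\nu+k-L-2,
\end{equation}
and $a$ has at least $\nu-1$ stable roots. The conditions (\ref{lin}) are linear, and $(a_*,b_*)$ satisfies them. Adding a small multiple of $(a_*,b_*)$ makes $\deg a=\nu+k-1$ and keeps at least $\nu-1$ roots stable. Then $b/a$ is a partial realization with at most $k$ unstable poles.
\end{proof}

\section{The complexity of the problem}\label{sec:hard}

The problem \textsc{Partition} asks whether given positive integers $W_1,\dots,W_J$, $J\ge2$, admit signs $\theta_j=\pm1$ with $\sum_j\theta_jW_j=0$. It is NP-complete \cite{GJ79}. We first reduce it to an interpolation problem for Hurwitz polynomials, in a way which tolerates additional roots.

The signs are encoded as follows. A nonzero polynomial $f$ of degree at most four, with roots in the closed left half plane and $f(1)=-4f(0)$, is a multiple of $(s-\ii)^4$ or of $(s+\ii)^4$. A quantitative form of this fact is proved in Step~3 below.

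\begin{lem}\label{lem:gap}
Given an instance of \textsc{Partition} and an integer $K\ge1$, put $R=(K+1)(4J+2)$. In time polynomial in $K$ and the length of the instance, one can compute coprime monic $p,q\in\mathbb Q[s]$, with $\deg p=4R(J+1)$ and $\deg q=\nu=8RJ$, such that:
\begin{enumerate}
\item[(i)] If a partition exists, there is a real Hurwitz polynomial $a$ of degree $\nu$ with $a\equiv q\pmod p$.
\item[(ii)] Suppose that real polynomials $a\ne0$ and $\beta$ satisfy
\[
a\equiv\beta q\pmod p,\qquad\deg a\le\nu+K,\qquad\deg\beta\le K,
\]
and that $a$ has at most $K+1$ unstable roots. Then a partition exists.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta>0$ be small, and put
\[
\eps=\eta^4,\qquad\Omega=\eps^{-2},\qquad\eps_j=j(j+1)W_j\,\eps .
\]
In this proof, the constants implied by $O(\cdot)$ are independent of $\eta$ and bounded by $2^P$, where $P$ is a fixed polynomial in $K$ and the length of the instance. This holds because each estimate involves polynomially many factors and summands which, apart from the displayed powers of $\eta$ and $\eps$, are bounded by a polynomial in $J$ and $\max_jW_j$. All the smallness requirements are therefore met by taking $1/\eta$ to be a power of $2$ with polynomially many bits.

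For $t=1,\dots,R$ and $j=-1,0,\dots,J$, let
\[
\sigma_{t,j}=\ii(t\Omega+j),\qquad\sigma_{-t,j}=\overline{\sigma_{t,j}}.
\]
Each of the $2R$ indices $t=\pm1,\dots,\pm R$ defines a \emph{group} of $2J+2$ nodes. The group consists of two \emph{check nodes} $\sigma_{t,0},\sigma_{t,-1}$ and $J$ \emph{clusters} $\{\sigma_{t,j},\ \sigma_{t,j}+\eps_j\}$, $1\le j\le J$. Let $p$ be the monic polynomial with a simple root at every node, and let
\[
q=\prod_t\prod_{j=1}^Jq_{t,j},\qquad
q_{t,j}=(s-\sigma_{t,j})^4-6\eps_j^2(s-\sigma_{t,j})^2+\eps_j^4 .
\]
Both polynomials have rational coefficients. At the two nodes of its cluster, $q_{t,j}$ takes the values $\eps_j^4$ and $-4\eps_j^4$. So do both polynomials $(s-\sigma_{t,j}\mp\ii\eps_j)^4$. The roots of $q_{t,j}$ lie within $O(\eps)$ of $\sigma_{t,j}$, and hence $p,q$ are coprime.

We prove (i) and (ii) with the half plane $\re s<\eta\eps$ as the stable region. Replacing $p,q$ by $p(s+\eta\eps),q(s+\eta\eps)$ then gives the lemma.

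\medskip\noindent
\emph{Step 1: proof of (i).} Given a partition $\theta$, put $\lambda_{t,j}=\sigma_{t,j}+\ii\theta_j\eps_j$ for $t>0$, and $\lambda_{-t,j}=\overline{\lambda_{t,j}}$. Let
\[
a_*=\prod_t\prod_{j=1}^J(s-\lambda_{t,j})^4 .
\]
At every cluster node, $a_*/q=1+O(\eps)$. At the check nodes of a group $t>0$,
\begin{equation}\label{check}
\frac{a_*}{q}(\sigma_{t,l})=1+4\sum_{j=1}^J\frac{\theta_j\eps_j}{j-l}+O(\eps^2),\qquad l=0,-1 .
\end{equation}
The two sums in (\ref{check}) are equal, because
\begin{equation}\label{diff}
\sum_j\theta_j\eps_j\Big(\frac1j-\frac1{j+1}\Big)=\eps\sum_j\theta_jW_j .
\end{equation}
Put $c=1+4\sum_j\theta_j\eps_j/j$. For each node $\sigma$, put $E_\sigma=cq(\sigma)/a_*(\sigma)-1$. Then $E_\sigma=O(\eps)$ at cluster nodes and $E_\sigma=O(\eps^2)$ at check nodes.

These errors are removed by interpolation. Let $\chi_1=\chi_2=1$ and $\chi_j=0$ for $j>2$. Define
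\[
d=\prod_t\prod_{j=1}^J(s-\lambda_{t,j})^{2+\chi_j},\qquad
C_\sigma=\frac{E_\sigma d(\sigma)}{p'(\sigma)},\qquad
\Phi=\frac pd\sum_\sigma\frac{C_\sigma}{s-\sigma}.
\]
The function $\Phi$ is real and strictly proper, $\Phi(\sigma)=E_\sigma$, and $d$ divides $a_*$. Hence $a=a_*(1+\Phi)/c$ is a real polynomial of degree $\nu$ with $a\equiv q\pmod p$.

Each group contributes equally many factors to $p$ and $d$. Near one group, the contribution of all other groups to $p/d$ is therefore $1+O(1/\Omega)$. It follows that $C_\sigma=O(\eps^{2+\chi_j})$ at the nodes of a cluster with index $j$, and $C_\sigma=O(\eps^2)$ at check nodes.

On the circle $|s-\lambda_{t,j}|=\eta\eps$, the two nodes of the cluster are at distance at least $\eps/2$, and all other nodes at distance at least $1/2$. Thus, on this circle,
\[
\sum_\sigma\frac{C_\sigma}{s-\sigma}=O(\eps^{1+\chi_j}),\qquad
\frac pd=O(\eta^{-3}\eps^{-\chi_j}).
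\]
So $\Phi=O(\eta)$ and $|\Phi|<1$ there. By Rouch\'e's theorem, $a$ has four roots inside each of these $2RJ$ disjoint circles. These are all its roots, and they satisfy $\re s<\eta\eps$.

\medskip\noindent
\emph{Step 2: choice of a group for (ii).} Let $a,\beta$ be as in (ii). We have $\beta\ne0$, since otherwise $a$ would vanish at the $2RJ>K+1$ unstable nodes $\sigma_{t,j}+\eps_j$.

The $2R$ discs $\Delta_t=\{|s-\ii t\Omega|<\Omega/2\}$ are disjoint. At most $2K+1$ of them contain a root of $\beta$ or an unstable root of $a$. By the choice of $R$,
\[
(2R-2K-1)(4J+1)>8RJ+K .
\]
Hence some $\Delta_t$ contains no root of $\beta$ and at most $4J$ roots of $a$, all of them stable. By conjugation we may assume $t>0$, and we omit this index. At the nodes of this group, $a=\beta q\ne0$. For two such nodes $\sigma,\sigma'$ and any $\lambda\notin\Delta$,
\begin{equation}\label{far}
(\sigma-\lambda)/(\sigma'-\lambda)=1+O(\eps^2).
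\end{equation}

\medskip\noindent
\emph{Step 3: each cluster selects a sign.} Fix $j\ge1$. Let $\lambda_1,\dots,\lambda_\mu$ be the roots of $a$ with $|\lambda_i-\sigma_j|<1/2$, and put $\tau_i=\eps_j/(\sigma_j-\lambda_i)$. Compare the values of $a=\beta q$ at $\sigma_j+\eps_j$ and at $\sigma_j$. Each linear factor with a more distant root changes by a ratio $1+O(\eps)$. Therefore
\begin{equation}\label{prod}
\prod_{i=1}^\mu(1+\tau_i)=-4+O(\eps).
\end{equation}
Since $\re\lambda_i<\eta\eps\le\eps_j/2$, every factor has modulus at least $1$. Hence every factor has modulus at most $5$, so $|\tau_i|\le6$ and
\[
\re\tau_i=-|\tau_i|^2\re\lambda_i/\eps_j\ge-36\eta .
\]

Suppose that $\mu\le4$, and complete the list to four terms by setting $\tau_i=0$ for $i>\mu$. Write $1+\tau_i=X_i(1+\ii\tan\varphi_i)$, with $X_i\ge1-36\eta$ and $|\varphi_i|<\pi/2$. Taking arguments and moduli in (\ref{prod}), we obtain a sign $\theta_j$ such that
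\[
\sum_i\varphi_i=\theta_j\pi+O(\eps),\qquad
\sum_i\log X_i-\sum_i\log\cos\varphi_i=\log4+O(\eps).
\]
The second derivative of $-\log\cos\varphi$ is at least $1$. Thus
\[
-\log\cos\varphi\ge\tfrac12\log2+\theta_j(\varphi-\theta_j\pi/4)+\tfrac12(\varphi-\theta_j\pi/4)^2 .
\]
Summing over the four terms gives
\[
\sum_i\log X_i+\frac12\sum_i(\varphi_i-\theta_j\pi/4)^2\le O(\eps).
\]
Each $\log X_i$ is at least $-O(\eta)$. Consequently $X_i=1+O(\eta)$ and $\varphi_i=\theta_j\pi/4+O(\sqrt\eta)$, that is, $\tau_i=\ii\theta_j+O(\sqrt\eta)$. In particular no $\tau_i$ is zero. Hence $\mu=4$ and
\begin{equation}\label{roots}
\lambda_i=\sigma_j+\ii\theta_j\eps_j+O(\eps\sqrt\eta),\qquad i=1,\dots,4 .
\end{equation}

\medskip\noindent
\emph{Step 4: the signs form a partition.} By Step~3, each of the $J$ disjoint discs $|s-\sigma_j|<1/2$ contains at least four roots of $a$. As $\Delta$ contains at most $4J$ roots, each of these discs contains exactly four, and (\ref{roots}) describes all the roots in $\Delta$.

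Now compare the values of $a=\beta q$ at the two check nodes. By (\ref{far}), the roots of $a$, $\beta$ and $q$ outside $\Delta$ contribute a ratio $1+O(\eps^2)$. The roots inside $\Delta$ contribute to $a/q$ the right hand side of (\ref{check}), with error $O(\eps\sqrt\eta)$. By (\ref{diff}), $\sum_j\theta_jW_j=O(\sqrt\eta)$. This integer is therefore zero.
\end{proof}

\begin{thm}\label{thm:main}
Fix integers $\ell>m\ge3$ and a number $0<\delta<1$. There is a polynomial time map from instances of \textsc{Partition} to rational systems (\ref{sys}) with $\ell$ inputs and $m$ outputs, with the following properties.
\begin{enumerate}
\item[(i)] The system is controllable and right invertible, has $B$ of full column rank, has no finite zeros, and is decouplable by static feedback.
\item[(ii)] If a partition exists, the system is stably decouplable by static feedback.
\item[(iii)] If no partition exists, no static feedback and no dynamic feedback of order at most $n^{1-\delta}$ decouples it with stability.
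\end{enumerate}
In particular, Morgan's problem with stability is NP-hard for each fixed pair $\ell>m\ge3$.
\end{thm}

\begin{proof}
Put $k=\ell-m$ and apply Lemma~\ref{lem:gap} with an integer $K\ge k$ to be chosen. Let $f$ be the inverse of $q$ modulo $p$, with $\deg f<\deg p$. Put $L=\nu+\deg p-1$, and let $h$ consist of the first $L$ coefficients of the expansion of $f/p$ at infinity. The required system is $\Sigma_k(h,\nu)$. By (\ref{dim}), its order is
\[
n=m+k+1+16(K+1)(2J+1)^2 .
\]
Taking $K$ to be a sufficiently large constant multiple of $J^{\lceil2/\delta\rceil}$ ensures that $K+1-k\ge n^{1-\delta}$. The whole construction takes polynomial time.

For any polynomial $a$, division gives $af=bp+\beta$ with $\deg\beta<\deg p$, and then $a\equiv\beta q\pmod p$. If $a\equiv q\pmod p$ and $\deg a=\nu$, then $\beta=1$ and
\[
\frac ba-\frac fp=-\frac1{ap}=O(s^{-L-1}).
\]
Thus $b/a$ is a partial realization of $h$ of order at most $\nu$. The choice $a=q$ and Theorem~\ref{thm:embed} give decouplability. The other properties in (i) were noted after (\ref{dim}). The Hurwitz polynomial of Lemma~\ref{lem:gap}(i) gives (ii) in the same way.

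For (iii), suppose that a feedback of order $\kappa\le K+1-k$ decouples with stability. It is a static pair for $\Sigma_{k+\kappa}(h,\nu)$. Condition (\ref{range}) holds for this system because $k+\kappa\le K+1\le\deg p$. Lemma~\ref{lem:nec} provides polynomials $a\ne0$ and $b$ such that $a$ has at most $K+1$ unstable roots and
\[
\deg a\le\nu+K,\qquad\deg(b-ag)\le K-\deg p .
\]
Since $g-f/p=O(s^{-L-1})$, we also have $\deg(b-af/p)\le K-\deg p$. Hence $\beta=af-bp$ has degree at most $K$, and $a\equiv\beta q\pmod p$. By Lemma~\ref{lem:gap}(ii), a partition exists.
\end{proof}

\begin{rem}
In this proof, $h$ has a stable partial realization of order at most $\nu$ exactly when a partition exists. Thus it is also NP-hard to find the least order of a stable scalar partial realization, a question connected with those studied in \cite{Kal79,BL82}.
\end{rem}

\section{Fixed poles}\label{sec:fixed}

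A decouplable square system fails to be stably decouplable only if one unstable pole is present in all its solutions. In the nonsquare case, instability can be unavoidable although each individual pole can be avoided.

\begin{exmpl}
Take $m=3$, $k=1$, $\nu=2$ and $h=(0,1,3,7)$. The system (\ref{plant}) has thirteen states, four inputs and no finite zeros:
\begin{gather*}
\dot y_1=u_1,\qquad(y_2-y_1)^{(5)}=u_2,\qquad\dot y_3=u_3,\\
\dot z_1=z_2,\quad\dot z_2=z_3+y_3,\quad\dot z_3=z_4+3y_3,\quad
\dot z_4=z_5+7y_3,\quad\dot z_5=z_6,\quad\dot z_6=u_4 .
\end{gather*}
For any decoupling pair, the polynomial $a=a_0+a_1s+a_2s^2$ of Lemma~\ref{lem:nec} satisfies $\deg(b-ag)\le-3$. This means
\[
a_1+3a_2=0,\qquad a_0+3a_1+7a_2=0 .
\]
Hence $a$ is a nonzero multiple of $(s-1)(s-2)$, $\deg d=3$, and $a$ and $d$ have a common root. Every decoupling pair therefore has a pole at $1$ or at $2$.

On the other hand, Lemma~\ref{lem:suf} applies with $b=1$ and either $\alpha=s-1$ or $\alpha=s-2$. The corresponding constraints are
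\[
u_1=y_1+2z_1-3z_2+z_3\qquad\text{and}\qquad u_1=2y_1+2z_1-3z_2+z_3 .
\]
The first yields a decoupling pair with poles in $\{\lambda_0,2\}$, and the second a pair with poles in $\{\lambda_0,1\}$. Since $\lambda_0$ is arbitrary, no point is a pole of all decoupling pairs.

Now reverse time, replacing $(A,B,C)$ by $(-A,-B,C)$. After changes of sign of states and inputs, the result is (\ref{plant}) with $h=(0,1,-3,7)$. This sequence has the partial realization $1/((s+1)(s+2))$. By Theorem~\ref{thm:embed}, the reversed system is stably decouplable.
\end{exmpl}

Time reversal replaces $s$ by $-s$. It preserves the controllability indices, the infinite zero orders, the essential orders and the minimal indices of the system pencil, both for the system and for each subset of its outputs. Neither system in the example has finite zeros, for any subset of the outputs. Consequently, \emph{no condition depending only on these invariants characterises stable decouplability}, already for three outputs and four inputs. This conclusion needs no complexity assumption. We have not checked the example against the precise conditions of \cite{K21}, and make no claim about that paper.

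\section{Conclusions}

With one surplus input, the choice of a singular decoupling feedback amounts to the choice of a partial realization, whose poles determine the fixed poles of the resulting square system. From three outputs on, arbitrary partial realization data occur. As a result, decoupling with stability is NP-hard for every fixed $\ell>m\ge3$, which are the cases left by the known criteria for square systems and for at most two outputs. Unless $\mathrm P=\mathrm{NP}$, no polynomial time method separates the systems which need no controller states from those which need more than $n^{1-\delta}$.

The reduction uses numbers with polynomially many bits, so strong NP-hardness is not established. Membership in NP for fixed $m$ and $\ell$ is also left open, as is the extension of Theorem~\ref{thm:one} to several surplus inputs.

\end{document}
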